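\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dC}{d_{\mathsf{C}}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bu}{\bm{u}}
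\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\Mbar}{\overline{M}}
\allowdisplaybreaks

\title{A short proof of the Berry--Esseen bound for Markov chain induced
martingales,\\ with application to temporal difference learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high-dimensional Berry--Esseen theorem of Wu, Wei
and Rinaldo for martingales induced by a Markov chain with a spectral gap. The
hypotheses are unchanged, and the dimension factor in the leading term improves
from $d^{3/4}$ to $d^{3/8}$. The argument uses no Stein equation, no matrix
concentration inequality and no padding of the martingale. Its only
non-elementary input is the bound on the Gaussian perimeter of convex sets. As
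an application, we recover their Gaussian approximation for averaged Temporal
Difference (TD) learning, with rate $O(T^{-1/4}\log^{1/2}T)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many estimators computed along one trajectory of a Markov chain are, to first
order, martingales. Examples include MCMC averages and the averaged iterates of
reinforcement learning algorithms. To justify confidence regions for them, one
needs a Gaussian approximation that is uniform over convex sets.
\citet[Theorem 3.2]{WWR} proved such an approximation, of order
$n^{-1/4}\log n$ and explicit in all parameters, and used it to analyze TD
learning.

Their proof has three parts. The first is a Wasserstein bound for martingales
whose total conditional covariance is deterministic. Following
\citet{Srikant}, it relies on regularity estimates for the multivariate Stein
equation. The second is a matrix Hoeffding inequality for Markov chains, also
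due to \citet{NSW}, which rests on the multi-matrix Golden--Thompson inequality
of \citet{Garg}. The third pads the martingale with random-sign increments until
its total covariance is deterministic, and removes the padding by a tail bound
and a total variation comparison of Gaussian laws.

The first two parts have since been revisited. \citet{Wu26} treats deterministic
total covariance by Taylor expansion and a self-bounding argument, reaching a
rate of nearly $n^{-1/2}$ in that case. \citet{Kachaiev} shortens the proof of
the matrix Hoeffding inequality. Inserting these arguments in the original
scheme gives the simplest earlier proof that we know of. It still needs the
multi-matrix Golden--Thompson inequality and the whole of the third part.
Related results in other metrics are given by \citet{FKS}, \citet{Bonis},
\citet{ZX} and \citet{WLKR}.

\paragraph{Summary of the contributions.}
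We prove the theorem, in a stronger form, by means of two observations.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \emph{Convex sets require only convex test functions.} The usual Lipschitz
approximation to the indicator of a convex set is a difference of two convex
functions. For a convex function, Gaussian smoothing can be undone by the
midpoint inequality. This replaces the third part above, and it is the source of
the better dependence on $d$ (Proposition~\ref{prop:mtg}).
\item \emph{The covariance requires only scalar concentration.} A conditional
covariance matrix obeys the same bound in the Frobenius norm as in the spectral
norm, so we may treat it as a vector. A Gaussian sign identity then reduces
vectors to scalars, with no loss in the dimension (Lemma~\ref{lem:conc}).
\end{itemize}
The complete proof, including the scalar concentration inequality, is in
Appendices~\ref{app:prelim} and~\ref{app:main}. The application to TD learning
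is proved separately in Appendix~\ref{app:TD}.

\paragraph{Notation.}
We write $\|\cdot\|_2$, $\|\cdot\|$ and $\|\cdot\|_{\mathsf F}$ for the
Euclidean, operator and Frobenius norms, and $\preceq$ for the positive
semidefinite order. The symbol $\lesssim$ hides a universal constant. The vector
$\bz$ is always standard Gaussian and independent of everything else, and
$\E_{\bz}$ integrates over $\bz$ alone. The convex distance is
$\dC(\bx,\by)=\sup_{\cA}|\PP(\bx\in\cA)-\PP(\by\in\cA)|$, where $\cA$ ranges over
convex Borel sets. Either argument may be replaced by its law.

\section{Martingales induced by a Markov chain}

Let $s_0,s_1,\ldots$ be a Markov chain on $\cS$ with kernel $P$, and put
$\cP g(s)=\E_{s'\sim P(\cdot\mid s)}[g(s')]$. Both assumptions below are those
of \citet{WWR}. The chain need not be reversible.

\begin{assumption}\label{as:chain}
The kernel has a stationary distribution $\mu$. For some $\lambda\in[0,1)$, we
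have $\|\cP g\|_\mu\le\lambda\|g\|_\mu$ for all $g\in L_2(\mu)$ with $\mu(g)=0$,
where $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. The law $\nu$ of $s_0$ has a
density with respect to $\mu$, and
$L:=\|\mathrm{d}\nu/\mathrm{d}\mu\|_{L_p(\mu)}<\infty$ for some
$p\in(1,\infty]$.
\end{assumption}

We denote by $q\in[1,\infty)$ the exponent conjugate to $p$, and note that
$L\ge1$. The symbols $\PP_\mu$ and $\E_\mu$ refer to the chain started from
$\mu$.

\begin{assumption}\label{as:f}
The measurable functions $\bm f_1,\ldots,\bm f_n:\cS^2\to\R^d$ satisfy
$\E_{s'\sim P(\cdot\mid s)}[\bm f_i(s,s')]=\bm0$ for all $s$. The matrix
\[
\bm\Sigma_n:=\frac1n\sum_{i=1}^n
\E_\mu\big[\bm f_i(s_0,s_1)\bm f_i(s_0,s_1)^\top\big]
\]
is invertible, and $\|\bm\Sigma_n^{-1/2}\bm f_i(s,s')\|_2\le M_i\le M$ for all
$i,s,s'$.
\end{assumption}

The vectors $\bm f_i(s_{i-1},s_i)$ are then martingale differences for the
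filtration of the chain. We set $\Mbar:=(n^{-1}\sum_{i=1}^nM_i^4)^{1/4}$.

\section{Main results}

We state the theorem first, and then the two general bounds from which it
follows.

\subsection{The bound for Markov chain induced martingales}

\begin{theorem}[Berry--Esseen bound in convex distance]\label{thm:main}
Under Assumptions~\ref{as:chain} and~\ref{as:f}, for all $n\ge2$ and $d\ge1$,
\begin{multline}\label{eq:main}
\dC\left(\frac1{\sqrt n}\sum_{i=1}^n\bm f_i(s_{i-1},s_i),\,
\cN(\bm0,\bm\Sigma_n)\right)\\
\lesssim\left\{\Mbar\Big(\frac q{1-\lambda}\Big)^{\frac14}d^{\frac38}
\log^{\frac14}(nL)+\sqrt M\,d^{\frac58}\log^{\frac12}n\right\}n^{-\frac14}.
\end{multline}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. For comparison, Theorem 3.2 of
\citet{WWR} bounds the same distance by a constant times
\begin{equation}\label{eq:old}
\left\{\Mbar\Big(\frac q{1-\lambda}\Big)^{\frac14}d^{\frac34}
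\log^{\frac14}(dL)+\sqrt M\,d^{\frac58}\log^{\frac12}d\right\}
n^{-\frac14}\log n .
\end{equation}
Since $\log(nL)\lesssim\log n\cdot\log(dL)$ for $d,n\ge2$, the bound
\eqref{eq:main} implies \eqref{eq:old} term by term.\footnote{For $d=1$ and
$\nu=\mu$, or for $n=1$, the expression \eqref{eq:old} vanishes, so its
logarithms must be read as $\max\{1,\log(\cdot)\}$. With this reading the
implication also holds for $d=1$, and the case $n=1$ is trivial.}
To see the gain, suppose that $M$ is of order $\sqrt d$, its smallest possible
order, and fix $q,\lambda,L$. Up to logarithms, \eqref{eq:main} is small when
$n\gg d^{7/2}$, whereas \eqref{eq:old} requires $n\gg d^5$.

\subsection{Two general bounds}

The first ingredient concerns arbitrary martingales with bounded increments. It
allows the total conditional covariance to be random.

\begin{proposition}[Martingales with random covariance]\label{prop:mtg}
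Let $\bx_1,\ldots,\bx_n$ be martingale differences in $\R^d$ for a filtration
$\{\cF_k\}$, with $\|\bx_k\|_2\le a$, and let
$\bV_k:=\E[\bx_k\bx_k^\top\mid\cF_{k-1}]$. Suppose that $0<a^2\le\kappa\le1$ and
\[
\PP\Big(\Big\|\sum_{k=1}^n\bV_k-\bI\Big\|>\kappa\Big)\le\kappa .
\]
Then
\[
\dC\Big(\sum_{k=1}^n\bx_k,\,\cN(\bm0,\bI)\Big)
\lesssim d^{\frac38}\sqrt\kappa+d^{\frac58}\sqrt{a\log(3/\kappa)} .
\]
\end{proposition}

The proof, in Appendix~\ref{app:mtg}, has four steps, of which the first two are
known. Stopping at a covariance ceiling goes back to \citet{Dvoretzky}; see
\citet{BO} for vectors. Smoothing by a Gaussian that carries the unused variance
is the method of \citet{Bolthausen} and \citet{Rollin}. The log-determinant
summation is due to \citet{WWR}, and our Taylor estimate is the one in
\citet[Lemmas 3.1 and 3.3]{Wu26} without the localization near the boundary.

The new step is the third. The smoothing vector has covariance of order
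$\kappa\bI$, so removing it by a coupling costs its length, $\sqrt{\kappa d}$.
We show that for convex Lipschitz test functions it can be removed at the much
smaller cost $\kappa\sqrt d$. The fourth step returns to convex sets. In
dimension one it is the familiar passage from the stop-loss distance
\citep[see][]{RR} to the Kolmogorov distance.

The second ingredient supplies the value of $\kappa$.

\begin{lemma}[Dimension-free Hoeffding inequality]\label{lem:conc}
Under Assumption~\ref{as:chain}, let $\bm F_1,\ldots,\bm F_n:\cS\to\R^N$ be
measurable with $\sup_s\|\bm F_i(s)\|_2\le b_i$, and let
$\sigma^2:=(1-\lambda)^{-1}\sum_ib_i^2>0$. For every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\[
\Big\|\sum_{i=1}^n\big(\bm F_i(s_{i-1})-\mu(\bm F_i)\big)\Big\|_2
\le16\,\sigma\sqrt{q\log(2L/\delta)} .
\]
\end{lemma}

Inequalities of this type are known. \citet{FJS} obtain the scalar case with
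sharp constants, and \citet{NRR} give a dimension-free bound for finite
stationary chains. Our point is that this form suffices and has a very short
proof (Appendix~\ref{app:conc}). Its scalar part is a crude version of the
operator perturbation method of \citet{Lezaud}. The passage to vectors uses the
Gaussian sign identity from proofs of Grothendieck's inequality
\citep{Rietz,AN}.

\section{Application to TD learning}\label{sec:TD}

\subsection{The algorithm}

Fix a discount factor $\gamma\in[0,1)$, rewards $R:\cS\to[0,1]$, and features
$\bm\phi:\cS\to\R^d$ with $\|\bm\phi(s)\|_2\le1$ and
$\mu(\bm\phi\bm\phi^\top)\succeq\lambda_0\bI$ for some $\lambda_0>0$. Put
\[
\bA_t:=\bm\phi(s_{t-1})\big(\bm\phi(s_{t-1})-\gamma\bm\phi(s_t)\big)^\top,
\qquad \bm b_t:=R(s_{t-1})\bm\phi(s_{t-1}).
\]
The target is $\btheta^\star:=\bA^{-1}\bm b$, where $\bA:=\E_\mu[\bA_1]$ and
$\bm b:=\E_\mu[\bm b_1]$. From $\btheta_0=\bm0$, averaged TD learning computes
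\[
\btheta_t=\btheta_{t-1}-\eta_t(\bA_t\btheta_{t-1}-\bm b_t),
\qquad \overline{\btheta}_T=\frac1T\sum_{t=1}^T\btheta_t .
\]
Its asymptotic covariance is $\bm\Lambda:=\bA^{-1}\bm\Gamma\bA^{-\top}$, where
\[
\bm\Gamma:=\lim_{T\to\infty}\frac1T\,\mathrm{Cov}_\mu
\Big(\sum_{t=1}^T(\bA_t\btheta^\star-\bm b_t)\Big).
\]

\subsection{Berry--Esseen bound for the averaged iterate}

\begin{corollary}[Gaussian approximation for TD learning]\label{cor:TD}
Suppose that Assumption~\ref{as:chain} holds, that $\bm\Gamma$ is invertible,
and that $\sup_sd_{\mathsf{TV}}(P^t(\cdot\mid s),\mu)\le K\rho^t$ for all $t$,
with $K<\infty$ and $\rho\in(0,1)$. If $\eta_t=\eta_0t^{-3/4}$ with $\eta_0>0$,
then
\[
\dC\big(\sqrt T(\overline{\btheta}_T-\btheta^\star),\,\cN(\bm0,\bm\Lambda)\big)
=O\big(T^{-\frac14}\log^{\frac12}T\big).
\]
The implied constant depends on the problem, but not on $T$.
\end{corollary}

Theorem 4.3 of \citet{WWR} gives $\widetilde CT^{-1/4}\log T+o(T^{-1/4})$ under
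these hypotheses. Our rate is $o(T^{-1/4}\log T)$, so it implies that bound for
any $\widetilde C>0$, although we do not track our own constant. See \citet{CQZ}
for Berry--Esseen bounds for Markovian stochastic approximation when the
transition density is bounded. Our proof, in Appendix~\ref{app:TD}, combines
Theorem~\ref{thm:main} with two standard devices: the Poisson equation
correction \citep{BMP} and the averaging weights of \citet{PJ}.

\section{Discussion and future directions}

The Markov property enters the proof of Theorem~\ref{thm:main} only through the
concentration of $\sum_k\bV_k$. Proposition~\ref{prop:mtg} therefore applies to
any other model in which that sum concentrates. We do not claim that the
exponents of $n$ and $d$ in \eqref{eq:main} are optimal. In particular, it would
be interesting to reach the rate of \citet{Wu26} with a random total covariance,
assuming only a spectral gap.

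\appendix

\section{Preliminary facts}\label{app:prelim}

\paragraph{Gaussian perimeter.}
For a convex set $\cA\subset\R^d$ and $r>0$, define the convex sets
\[
\cA^r:=\{\bx:\mathrm{dist}(\bx,\cA)<r\},\qquad
\cA^{-r}:=\{\bx:\mathrm{dist}(\bx,\cA^c)\ge r\}.
\]
They satisfy $(\cA^{-r})^r\subset\cA$. The one result that we quote is the
following bound of \citet{Ball}, in the form given by
\citet[Proposition 1.1 and Theorem 1.2]{Raic}:
\begin{equation}\label{eq:ball}
\PP(\bz\in\cA^r\setminus\cA^{-r})\lesssim d^{1/4}r .
\end{equation}

\paragraph{Gaussian smoothing.}
For a 1-Lipschitz function $h:\R^d\to\R$ and a matrix $\bB\succeq\bm0$, let
\[
h_{\bB}(\bx):=\E_{\bz}\,h(\bx+\bB^{1/2}\bz).
\]
Then $h_{\bB}$ is 1-Lipschitz and $(h_{\bB})_{\bB'}=h_{\bB+\bB'}$. Since
$\sqrt{1+t}-1\le t/2$ and $\E\|\bz\|_2\le\sqrt d$,
\begin{equation}\label{eq:scale}
|h_{(1+t)\bI}(\bm0)-\E h(\bz)|\le t\sqrt d/2\qquad\text{for }t\ge0 .
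\end{equation}

\section{Proof of the main results}\label{app:main}

\subsection{Proof of Proposition \ref{prop:mtg}}\label{app:mtg}

\paragraph{Step 1: stopping.}
Let $\mathcal G:=\{\|\sum_k\bV_k-\bI\|\le\kappa\}$. Multiply each $\bx_k$ by the
indicator of the event $\{\bV_1+\cdots+\bV_k\preceq(1+\kappa)\bI\}$. These
indicators are predictable, nonincreasing in $k$, and all equal to $1$ on
$\mathcal G$. The hypotheses are therefore preserved, and the convex distance
changes by at most $\kappa$. So we may assume that
$\sum_k\bV_k\preceq(1+\kappa)\bI$ always. Put
\[
\bS_k:=\sum_{i\le k}\bx_i,\qquad
\bC_k:=(1+2\kappa)\bI-\sum_{i\le k}\bV_i,\qquad
\bS:=\bS_n,\qquad\bC:=\bC_n .
\]
For $k\ge1$ the matrix $\bC_k$ is $\cF_{k-1}$-measurable. Moreover
$\kappa\bI\preceq\bC_k\preceq3\bI$ for all $k$, and $\bC\preceq3\kappa\bI$ on
$\mathcal G$.

\paragraph{Step 2: Lindeberg replacement.}
We claim that every 1-Lipschitz $h$ satisfies
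\begin{equation}\label{eq:lind}
|\E h_{\bC}(\bS)-\E h(\bz)|\le\varepsilon:=2ad\log(3/\kappa)+\kappa\sqrt d .
\end{equation}
Let $\bB\succ\bm0$, $\bv\in\R^d$ and $\bm w:=\bB^{-1/2}\bv$. Differentiating the
Gaussian density twice gives
\[
\partial_{\bv}^2h_{\bB}(\bx)=\E_{\bz}\Big[h(\bx+\bB^{1/2}\bz)
\big((\bm w^\top\bz)^2-\|\bm w\|_2^2\big)\Big],
\]
which is a $2\|\bm w\|_2^2$-Lipschitz function of $\bx$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\big|h_{\bB}(\bx+\bv)-h_{\bB}(\bx)-\partial_{\bv}h_{\bB}(\bx)
-\tfrac12\partial_{\bv}^2h_{\bB}(\bx)\big|
\le\tfrac13\|\bv\|_2\,\|\bB^{-1/2}\bv\|_2^2 .
\end{equation}
Condition on $\cF_{k-1}$. Apply \eqref{eq:taylor} with $\bB=\bC_k$ and
$\bx=\bS_{k-1}$, first to $\bv=\bx_k$ and then to $\bv=\bV_k^{1/2}\bz$. These
two vectors have the same mean and covariance, so the two Taylor polynomials
have the same expectation.

Let $\tau_k:=\Tr(\bC_k^{-1}\bV_k)$. The expected remainder is at most
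$a\tau_k/3$ in the first case. In the second it is at most $\sqrt3\,a\tau_k/3$,
by Cauchy--Schwarz, because $\Tr(\bV_k)\le a^2$ and every centered Gaussian
$\by$ has $\E\|\by\|_2^4\le3(\E\|\by\|_2^2)^2$. Since $\bC_k+\bV_k=\bC_{k-1}$,
we obtain
\[
\big|\E[h_{\bC_k}(\bS_k)\mid\cF_{k-1}]-h_{\bC_{k-1}}(\bS_{k-1})\big|\le a\tau_k .
\]
Now $\tau_k\le a^2/\kappa\le1$, and so
\[
\tau_k\le2\log(1+\tau_k)
\le2\log\det\big(\bI+\bC_k^{-1/2}\bV_k\bC_k^{-1/2}\big)
=2\log\frac{\det\bC_{k-1}}{\det\bC_k}.
\]
Summing over $k$ gives
$|\E h_{\bC}(\bS)-h_{(1+2\kappa)\bI}(\bm0)|\le2ad\log(3/\kappa)$. Together with
\eqref{eq:scale}, this proves \eqref{eq:lind}.

\paragraph{Step 3: removing the smoothing by convexity.}
Suppose now that $h$ is also convex. Jensen's inequality gives
$h_{\bB}\le h_{\bB'}$ whenever $\bm0\preceq\bB\preceq\bB'$. Averaging the
midpoint inequality $2h(\bx+\by)\le h(\bx)+h(\bx+2\by)$ over
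$\by=\bB^{1/2}\bz$ gives $2h_{\bB}\le h+h_{4\bB}$. Hence, pointwise,
\begin{equation}\label{eq:sandwich}
2h_{\bC}-h_{4\bC}\le h\le h_{\bC}.
\end{equation}
To bound $h_{4\bC}$, consider the deterministic 1-Lipschitz function
$g:=h_{9\kappa\bI}$. On $\mathcal G$ we have $4\bC\preceq\bC+9\kappa\bI$, so
$h_{4\bC}\le g_{\bC}$. Off $\mathcal G$, the Lipschitz property still gives
$h_{4\bC}\le h_{\bC}+\sqrt{\Tr(\bC)}\le g_{\bC}+\sqrt{3d}$. Apply
\eqref{eq:lind} to $g$, and then \eqref{eq:scale} with $t=9\kappa$:
\[
\E h_{4\bC}(\bS)\le\E g(\bz)+\varepsilon+\kappa\sqrt{3d}
\le\E h(\bz)+8\varepsilon .
\]
Evaluate \eqref{eq:sandwich} at $\bS$, take expectations, and use
\eqref{eq:lind} for $h$. This yields
\begin{equation}\label{eq:convex}
|\E h(\bS)-\E h(\bz)|\le10\varepsilon
\qquad\text{for every convex 1-Lipschitz }h .
\end{equation}

\paragraph{Step 4: completing the proof.}
Let $\cA$ be a nonempty convex Borel set, let $r>0$, and put
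$\ell:=\mathrm{dist}(\cdot,\cA)$. Both $\ell$ and $(\ell-r)_+$ are convex and
1-Lipschitz, and
\[
\mathbf 1_{\cA}\le1-\frac{\ell-(\ell-r)_+}{r}\le\mathbf 1_{\cA^r}.
\]
By \eqref{eq:convex}, the expectations of the middle function at $\bS$ and at
$\bz$ differ by at most $20\varepsilon/r$. Using this for $\cA$ and for
$\cA^{-r}$, we get
\[
\PP(\bz\in\cA^{-r})-\frac{20\varepsilon}r\le\PP(\bS\in\cA)
\le\PP(\bz\in\cA^r)+\frac{20\varepsilon}r ,
\]
where the left inequality is trivial if $\cA^{-r}$ is empty. By \eqref{eq:ball},
$\dC(\bS,\bz)\lesssim d^{1/4}r+\varepsilon/r$. The choice
$r=d^{-1/8}\sqrt\varepsilon$ gives
$\dC(\bS,\bz)\lesssim d^{1/8}\sqrt\varepsilon$, which is the stated bound. \qed

\subsection{Proof of Lemma \ref{lem:conc}}\label{app:conc}

\paragraph{Step 1: scalars.}
Let $\varphi:\cS\to[-b,b]$ satisfy $\mu(\varphi)=0$. We claim that the operator
$\mathcal T_\varphi g:=\cP(e^\varphi g)$ on $L_2(\mu)$ satisfies
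\begin{equation}\label{eq:op}
\|\mathcal T_\varphi\|\le\exp\big(4b^2/(1-\lambda)\big).
\end{equation}
As $\cP$ is a contraction, $\|\mathcal T_\varphi\|\le e^b$, which settles the
case $b\ge1$. Suppose $b<1$. Let $\|g\|_\mu=1$, and put $g_0:=g-\mu(g)$ and
$v:=\|g_0\|_\mu$. Then $\|\cP g\|_\mu^2\le1-v^2+\lambda^2v^2\le1-(1-\lambda)v^2$,
and
\[
\langle\cP g,\cP(\varphi g)\rangle_\mu
=\mu(g)\,\mu(\varphi g_0)+\langle\cP g_0,\cP(\varphi g)\rangle_\mu\le2bv .
\]
Consequently
\[
\|\cP((1+\varphi)g)\|_\mu^2\le1-(1-\lambda)v^2+4bv+b^2
\le1+\frac{5b^2}{1-\lambda}.
\]
Since $|e^\varphi-1-\varphi|\le b^2$, we conclude that
$\|\mathcal T_\varphi\|\le1+\frac{5b^2}{2(1-\lambda)}+b^2$, and \eqref{eq:op}
follows.

Now let $\psi_i:\cS\to[-b_i,b_i]$ be measurable, and put
$\varphi_i:=\psi_i-\mu(\psi_i)$ and $X:=\sum_i\varphi_i(s_{i-1})$. Note that
$|\varphi_i|\le2b_i$. By the Markov property, stationarity and \eqref{eq:op},
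\[
\E_\mu e^{tX}=\mu(\mathcal T_{t\varphi_1}\cdots\mathcal T_{t\varphi_n}1)
\le e^{16\sigma^2t^2}\qquad\text{for all }t\in\R .
\]
Averaging over $t\sim\cN(0,(8\sigma)^{-2})$ gives
\begin{equation}\label{eq:scalar}
\E_\mu\exp\big(X^2/(128\sigma^2)\big)\le\sqrt2 .
\end{equation}

\paragraph{Step 2: vectors.}
Let $\bm D$ be the centered sum in the lemma, and take $\bz$ in $\R^N$. Let
$X_{\bz}$ be the variable $X$ of Step 1 for the functions
\[
\psi_i(s):=\|\bm F_i(s)\|_2\,\mathrm{sign}\big(\bz^\top\bm F_i(s)\big),
\]
which take values in $[-b_i,b_i]$ for every $\bz$. By rotation invariance,
$\E_{\bz}[\bz\,\|\by\|_2\,\mathrm{sign}(\bz^\top\by)]=\sqrt{2/\pi}\,\by$ for all
$\by\in\R^N$. Hence $\E_{\bz}[\bz X_{\bz}]=\sqrt{2/\pi}\,\bm D$. Pairing with a
unit vector and applying Cauchy--Schwarz, we get
$\|\bm D\|_2^2\le\frac\pi2\E_{\bz}X_{\bz}^2\le2\,\E_{\bz}X_{\bz}^2$. Jensen's
inequality and \eqref{eq:scalar} now give
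\[
\E_\mu\exp\big(\|\bm D\|_2^2/(256\sigma^2)\big)
\le\E_{\bz}\E_\mu\exp\big(X_{\bz}^2/(128\sigma^2)\big)\le\sqrt2 .
\]
By Markov's inequality, the event
$\mathcal E:=\{\|\bm D\|_2>16\sigma\sqrt{q\log(2L/\delta)}\}$ has
$\PP_\mu(\mathcal E)\le\sqrt2\,(\delta/(2L))^q$. Finally, H\"older's inequality
gives
\[
\PP(\mathcal E)=\E_\mu\Big[\frac{\mathrm d\nu}{\mathrm d\mu}(s_0)\,
\mathbf 1_{\mathcal E}\Big]\le L\,\PP_\mu(\mathcal E)^{1/q}\le\delta ,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

The convex distance is invariant under invertible linear maps, so we may take
$\bm\Sigma_n=\bI$. Put $\bx_i:=n^{-1/2}\bm f_i(s_{i-1},s_i)$ and
$a:=n^{-1/2}\max_iM_i$. Then $\bV_i=\bm F_i(s_{i-1})$, where
\[
\bm F_i(s):=\frac1n\,\E_{s'\sim P(\cdot\mid s)}
\big[\bm f_i(s,s')\bm f_i(s,s')^\top\big],\qquad
\|\bm F_i(s)\|_{\mathsf F}\le b_i:=\frac{M_i^2}n,\qquad
\sum_{i=1}^n\mu(\bm F_i)=\bI .
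\]
Regard these matrices as vectors in $\R^{d^2}$, and apply Lemma~\ref{lem:conc}
with $\delta=1/n$. Since $\sum_ib_i^2=\Mbar^4/n$, with probability at least
$1-1/n$,
\[
\Big\|\sum_{i=1}^n\bV_i-\bI\Big\|\le\Big\|\sum_{i=1}^n\bV_i-\bI\Big\|_{\mathsf F}
\le\kappa:=16\,\Mbar^2\sqrt{\frac{q\log(2nL)}{(1-\lambda)n}} .
\]
If $\kappa>1$, then \eqref{eq:main} follows from $\dC\le1$. Otherwise, note that
$a^2=\max_ib_i\le(\sum_ib_i^2)^{1/2}\le\kappa/16$. Taking traces in
$\sum_i\mu(\bm F_i)=\bI$ shows that $na^2\ge d\ge1$, so $\kappa\ge16/n$.
Proposition~\ref{prop:mtg} therefore applies. Substituting this $\kappa$,
together with $a\le M/\sqrt n$ and $\log(3/\kappa)\le\log n$, gives
\eqref{eq:main}. \qed

\section{Proof of the result on TD learning}\label{app:TD}

We prove Corollary~\ref{cor:TD}. Constants in $O(\cdot)$ are deterministic. They
may depend on the problem, but not on $t$ or $T$. By Cauchy--Schwarz and
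stationarity, $\bx^\top\bA\bx\ge2c\|\bx\|_2^2$ with $c:=(1-\gamma)\lambda_0/2$.
Hence $\bA$ is invertible, and $\|\bI-\eta_t\bA\|\le1-c\eta_t$ for all large
$t$.

\paragraph{Step 1: reduction to martingale noise.}
Let $\bDelta_t:=\btheta_t-\btheta^\star$. For $\bx\in\R^d$, define
\[
\bm g_t(\bx):=\bA_t(\btheta^\star+\bx)-\bm b_t-\bA\bx,\qquad
\bu_t(\bx):=\sum_{k>t}\E[\bm g_k(\bx)\mid s_t],\qquad
\bm m_t:=\bm g_t+\bu_t-\bu_{t-1}.
\]
Since $\E_\mu[\bm g_t(\bx)]=\bm0$, the mixing assumption makes the series
converge geometrically. All three maps are thus affine in $\bx$, with uniformly
bounded coefficients. Also, $\bm m_t(\bx)$ is a fixed function of
$(s_{t-1},s_t)$ with mean zero given $s_{t-1}$.

The update rule reads
$\bDelta_t=(\bI-\eta_t\bA)\bDelta_{t-1}-\eta_t\bm g_t(\bDelta_{t-1})$. In terms
of $\by_t:=\bDelta_t-\eta_{t+1}\bu_t(\bDelta_t)$, it becomes
\begin{equation}\label{eq:y}
\by_t=(\bI-\eta_t\bA)\by_{t-1}-\eta_t\bm m_t(\bDelta_{t-1})+\eta_t\bm e_t,
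\end{equation}
where
\[
\bm e_t:=\bu_t(\bDelta_{t-1})-\frac{\eta_{t+1}}{\eta_t}\bu_t(\bDelta_t)
-\eta_t\bA\bu_{t-1}(\bDelta_{t-1}).
\]
We have $\|\bDelta_t-\bDelta_{t-1}\|_2=O(\eta_t)(1+\|\bDelta_{t-1}\|_2)$ and
$1-\eta_{t+1}/\eta_t=O(\eta_t)$. It follows that
$\|\bm e_t\|_2=O(\eta_t)(1+\|\bDelta_{t-1}\|_2)$.

\paragraph{Step 2: second moments.}
Let $v_t:=\E\|\by_t\|_2^2$, which is finite for each $t$. For large $t$ we have
$1+\|\bDelta_t\|_2\le2(1+\|\by_t\|_2)$. When we square \eqref{eq:y}, the cross
term between its first two summands has mean zero. So, for large $t$,
\[
v_t\le(1-c\eta_t)^2v_{t-1}+O(\eta_t^2)(1+v_{t-1})
\le(1-c\eta_t)v_{t-1}+O(\eta_t^2).
\]
Since $\eta_{t-1}-\eta_t=o(\eta_t^2)$, induction gives $v_t=O(\eta_t)$.
Therefore
\begin{equation}\label{eq:L2}
\E\|\bDelta_{t-1}\|_2^2=O(\eta_t).
\end{equation}

\paragraph{Step 3: the averaging weights.}
For $1\le t\le T$, let
\[
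\bQ_t:=\eta_t\sum_{j=t}^T\prod_{k=t+1}^j(\bI-\eta_k\bA),\qquad
w_t:=\|\bQ_t-\bA^{-1}\|,\qquad
\beta_t:=\frac1{\eta_{t+1}}-\frac1{\eta_t}.
\]
For $t<T$, the definition of $\bQ_t$ gives the identity
\[
\frac{\bQ_t-\bA^{-1}}{\eta_t}
=(\bI-\eta_{t+1}\bA)\frac{\bQ_{t+1}-\bA^{-1}}{\eta_{t+1}}+\beta_t\bA^{-1}.
\]
Since $\beta_t\to0$, there is a $t_0$, independent of $T$, such that for
$t_0\le t<T$ we have $\beta_t\le c/2$ and
\begin{equation}\label{eq:w}
\frac{w_t}{\eta_t}\le\frac{w_{t+1}}{\eta_{t+1}}-cw_{t+1}+\beta_t\|\bA^{-1}\| .
\end{equation}
In particular
$w_t\le(1-\eta_t\beta_t)w_{t+1}+\eta_t\beta_t\|\bA^{-1}\|$, with
$\eta_t\beta_t\in(0,1)$. Backward induction from $w_T=O(1)$ bounds $w_t$ for
$t\ge t_0$, and the identity then bounds the finitely many earlier terms.
Summing \eqref{eq:w} gives $c\sum_{t>t_0}w_t\le(w_T+\|\bA^{-1}\|)/\eta_T$. Thus
\begin{equation}\label{eq:Q}
\max_{t\le T}\|\bQ_t\|=O(1),\qquad
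\frac1T\sum_{t=1}^T\|\bQ_t-\bA^{-1}\|=O(T^{-1/4}).
\end{equation}

\paragraph{Step 4: completing the proof.}
Unrolling \eqref{eq:y} and summing, we get
\[
\sum_{t=1}^T\by_t=\eta_1^{-1}\bQ_1(\bI-\eta_1\bA)\by_0
+\sum_{t=1}^T\bQ_t\big(\bm e_t-\bm m_t(\bDelta_{t-1})\big).
\]
Write $\sqrt T(\overline{\btheta}_T-\btheta^\star)=\bm\xi_T+\bm\delta_T$, where
$\bm\xi_T:=-T^{-1/2}\sum_t\bQ_t\bm m_t(\bm0)$. Both $\|\bm e_t\|_2$ and
$\|\bDelta_t-\by_t\|_2$ are $O(\eta_t)(1+\|\bDelta_{t-1}\|_2)$, and
$\sum_{t=1}^T\eta_t=O(T^{1/4})$. So
$\|\bm\delta_T\|_2=O(T^{-1/2})(T^{1/4}+Y)$, where
\[
Y:=\sum_{t=1}^T\eta_t\|\bDelta_{t-1}\|_2
+\Big\|\sum_{t=1}^T\bQ_t\big(\bm m_t(\bDelta_{t-1})-\bm m_t(\bm0)\big)\Big\|_2 .
\]
Use Minkowski's inequality on the first sum and orthogonality of martingale
differences on the second. By \eqref{eq:L2} and \eqref{eq:Q},
\[
\E Y^2=O\Big(\Big(\sum_{t=1}^T\eta_t^{3/2}\Big)^2+\sum_{t=1}^T\eta_t\Big)
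=O(T^{1/4}).
\]
Hence $\PP(Y>T^{1/4})=O(T^{-1/4})$, and so there is an $r=O(T^{-1/4})$ with
$\PP(\|\bm\delta_T\|_2\ge r)=O(T^{-1/4})$.

Next, $\sum_t\bm m_t(\bm0)$ differs from $\sum_t(\bA_t\btheta^\star-\bm b_t)$ by
a bounded vector, so $\E_\mu[\bm m_t(\bm0)\bm m_t(\bm0)^\top]=\bm\Gamma$. For
the functions $\bm f_t=-\bQ_t\bm m_t(\bm0)$, the bounds \eqref{eq:Q} give
\[
\bm\Sigma_T=\frac1T\sum_{t=1}^T\bQ_t\bm\Gamma\bQ_t^\top=\bm\Lambda+O(T^{-1/4}).
\]
For large $T$, Theorem~\ref{thm:main} therefore applies with $M=O(1)$. The
Kullback--Leibler divergence between $\cN(\bm0,\bm\Sigma_T)$ and
$\cN(\bm0,\bm\Lambda)$ is $O(\|\bm\Sigma_T-\bm\Lambda\|^2)$, so by Pinsker's
inequality their total variation distance is $O(T^{-1/4})$. We conclude that
\[
\dC\big(\bm\xi_T,\cN(\bm0,\bm\Lambda)\big)=O\big(T^{-1/4}\log^{1/2}T\big).
\]
Finally, for every convex Borel set $\cA$,
\[
\PP(\bm\xi_T\in\cA^{-r})-\PP(\|\bm\delta_T\|_2\ge r)
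\le\PP(\bm\xi_T+\bm\delta_T\in\cA)
\le\PP(\bm\xi_T\in\cA^r)+\PP(\|\bm\delta_T\|_2\ge r).
\]
By \eqref{eq:ball} and a linear change of variables, $\cN(\bm0,\bm\Lambda)$
gives mass $O(r)$ to $\cA^r\setminus\cA^{-r}$. The corollary follows. \qed

\end{document}
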